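\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\setlist[enumerate]{label=\textup{(\roman*)},noitemsep}

\newcommand{\R}{\mathbb R}
\newcommand{\bbL}{\mathbb L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\title{Conditional Probability Estimation via Midpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Telgarsky, Dud\'ik, and Schapire that minimizing a convex risk over a linear class determines a unique conditional probability model, whether or not a minimizer exists. Where the original proof uses duality in Orlicz spaces, we use one scalar inequality, which shows that the models along any minimizing sequence are Cauchy. The argument needs fewer assumptions, and its rate depends only on the loss. We then reprove the companion theorem on empirical risk minimization in finite dimension, with a slightly sharper norm-free bound.
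\end{abstract}

\section{Introduction}

Logistic regression and boosting predict a label $y\in\{-1,+1\}$ from an input $x$ by fitting a real-valued score to a convex loss. The score is then commonly converted into a probability for each label. Without regularization, a best score need not exist, and the weights can diverge as the risk decreases. Two questions arise.
\begin{description}
\item[(Q1)] As the population risk approaches its infimum, do the predicted probabilities have a limit, and is it the same for every algorithm?
\item[(Q2)] Is this limit also reached by minimizing the risk on a sample, with no control on the size of the weights?
\end{description}
\citet{TDS} answered both affirmatively. For (Q1), they construct the limit from a dual optimum in an Orlicz space, divide the sample space into six pieces, and balance the estimates for these pieces. For (Q2), they add a theory of canonical difficult sets and a localized Rademacher analysis. Here we obtain both answers starting from a simple observation: the midpoint of two nearly optimal predictors cannot be much better than they are.

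\paragraph{Main results.}
Let $\mu$ be a probability measure on $\cX\times\{-1,+1\}$, and let $\cH$ be any set of measurable functions $h:\cX\to[-1,1]$. Write $L_1(\cH)$ for the weightings $w$ with $\|w\|_1:=\sum_h|w[h]|<\infty$, and set
\[
(Aw)(x,y):=-y\sum_{h\in\cH}w[h]\,h(x),\qquad\text{so that } |Aw|\le\|w\|_1 .
\]
A \emph{classification loss} is a convex nondecreasing $\ell:\R\to\R_+$ with $\ell(0)>0$ and $\inf\ell=0$. Let $\bbL^{1+}$ consist of those that are differentiable and strictly convex, and $\bbL^{2+}$ of those with a continuous, positive second derivative. The risk, optimal risk, and excess risk are
\[
\cR(w):=\int\ell(Aw)\,d\mu,\qquad \cR^\star:=\inf_{w\in L_1(\cH)}\cR(w),\qquad \cE(w):=\cR(w)-\cR^\star .
\]
Replacing $\mu$ by the empirical measure $\hat\mu$ of $n$ i.i.d.\ examples defines $\hat\cR_n$ and $\hat\cE_n$.

A \emph{conditional probability model} is a measurable $\eta:\cX\times\{-1,+1\}\to[0,1]$ with $\eta(x,1)+\eta(x,-1)=1$. Each weighting gives one through the usual link \citep{Zhang}:
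\[
\phi(r):=\frac{\ell'(r)}{\ell'(r)+\ell'(-r)},\qquad \eta_w:=\phi(-Aw)=1-\phi(Aw).
\]
The first theorem answers (Q1).

\begin{theorem}\label{thm:pop}
For each $\ell\in\bbL^{1+}$ there is a function $f_1:\R\to\R_+$, with $f_1(\eps)\to0$ as $\eps\downarrow0$, such that the following holds. For every $\mu$ and $\cH$ there is a conditional probability model $\bar\eta$ satisfying
\[
\int|\bar\eta-\eta_w|\,d\mu\le f_1\bigl(\cE(w)\bigr)\qquad\text{for all }w\in L_1(\cH).
\]
Consequently $\eta_{w_i}\to\bar\eta$ in $L_1(\mu)$ whenever $\cE(w_i)\to0$, and this determines $\bar\eta$ uniquely up to $\mu$-null sets.
\end{theorem}

This contains Theorem~1 of \citet{TDS}, where $f_1$ may also depend on $\mu$ and $\cH$, and the loss is restricted to a class $\bbL^{2+}_{\mathrm b}\subseteq\bbL^{2+}$. That class, which includes the logistic and exponential losses, is defined by three further conditions. None is needed above. For (Q2) we use only one of them, that $\ell'(r)\le c_\ell\,\ell(r)$ for $r\le0$, and only through the following consequence (Lemma~\ref{lem:link}):
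\begin{equation}\label{eq:tail}
\phi^2\le\kappa\,\ell\quad\text{on $\R$, for some constant $\kappa$.}
\end{equation}

\begin{theorem}\label{thm:emp}
Let $\ell\in\bbL^{2+}$ satisfy \eqref{eq:tail}, and let $|\cH|<\infty$. There is a constant $C$, depending only on $\cH$, $\ell$, and $\mu$, such that for all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\int|\bar\eta-\eta_w|\,d\mu\le C\left(\sqrt{\hat\cE_n(w)}+\sqrt{\frac{\ln(2/\delta)}{n}}\right)\qquad\text{for all }w\in L_1(\cH).
\]
Almost surely, every sequence with $\hat\cE_n(w_n)\to0$ has $\eta_{w_n}\to\bar\eta$ in $L_1(\mu)$.
\end{theorem}

Theorem~2 of \citet{TDS} has an extra factor $f_2(\hat\cE_n(w))$, has $\ln n+\ln(1/\delta)$ in place of $\ln(2/\delta)$, and requires $n\ge\Omega(\ln(1/\delta))$. Theorem~\ref{thm:emp} therefore implies it, with $f_2\equiv1$. Condition \eqref{eq:tail} is necessary for our bound: if $\mu$ is a point mass and $\cH=\{1\}$, letting $n\to\infty$ turns the bound into $\phi\le C\sqrt\ell$.

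\paragraph{Illustrative example.}
Let $\cH$ be the two coordinates on $[-1,1]^2$, let $\ell=\exp$, and let $\mu$ be uniform on the three examples $((1,0),+1)$, $((0,1),+1)$, $((0,1),-1)$. Then
\[
\cR(w)=\tfrac13\bigl(e^{-w[1]}+e^{-w[2]}+e^{w[2]}\bigr),
\]
and $\cR^\star=2/3$ is not attained. The sequences $(i,0)$ and $(i^2,0)$ both minimize the risk, yet their scores on the first example drift arbitrarily far apart. They can do so because the loss is nearly flat there. But the link is nearly flat there too, and both predicted probabilities tend to $1$. We will show that this always happens: two scores that are not much improved by averaging give nearly the same probability.

\paragraph{Minimizing sequences and their limits.}
Proving a Cauchy property from midpoints is the classical route to projections in Hilbert space, and \citet{Csiszar} used it for information projections. The closest earlier argument we know is that of \citet[Theorem~9.5]{CM}. They compare Jensen differences with Bregman distances to obtain a common limit for the optimizing sequences of an integral functional with finitely many parameters; for finite $\cH$, this already yields the qualitative part of Theorem~\ref{thm:pop}. In classification, \citet{BJM} use the midpoint gap over bounded classes, and \citet{ML} use a pointwise modulus to prove convergence when the class contains the true conditional probability. The step we add is to compare the midpoint gap directly with the link. This comparison is uniform over all pairs of scores, so no truncation or tail estimate is required.

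Theorem~\ref{thm:emp} keeps the division into easy and difficult points \citep{MRS,Tel,TDS}, and the use of a VC bound on the easy ones from the latter two papers. For finite samples, \citet{JT} describe the difficult points by a subspace. We read such a subspace off Theorem~\ref{thm:pop}, using the structure of pointwise limits of linear functions, as in Geyer's generalized affine functions \citep[see][]{EG} and in astral space \citep{DST}. Extending a local estimate by convexity is also a standard device \citep[e.g.,][]{HP}. No result of these papers is assumed. Beyond basic analysis, Theorem~\ref{thm:pop} uses nothing, and Theorem~\ref{thm:emp} uses the Hoeffding and VC inequalities.

\paragraph{Outline.}
Section~\ref{sec:mid} proves Theorem~\ref{thm:pop}, and Section~\ref{sec:gen} derives Theorem~\ref{thm:emp} from three lemmas. Appendices~\ref{app:link}--\ref{app:proofs} contain the supporting facts and proofs. Appendix~\ref{app:dual}, which neither theorem needs, recovers the dual description of $\bar\eta$.

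\paragraph{Basic notation.}
A sequence $(v_i)$ is \emph{minimizing} if $\cE(v_i)\to0$. We write $z=(x,y)$ for an example and $\mu_\cX$ for the marginal on $\cX$. For a measure $\nu$, let $\nu_S:=\nu(S\cap\cdot\,)$ and $\cR(w;\nu):=\int\ell(Aw)\,d\nu$. For $\ell\in\bbL^{1+}$, the link $\phi$ is an increasing homeomorphism from $\R$ onto $(0,1)$ (Lemma~\ref{lem:link}). We extend $\phi$ and $\ell$ to $[-\infty,\infty]$ by their limits; thus $\ell(-\infty)=0$ and $\ell(\infty)=\infty$.

\section{Midpoints: A direct route to the model $\bar\eta$}\label{sec:mid}

Define the \emph{midpoint gap} of two reals by
\[
J(a,b):=\ell(a)+\ell(b)-2\,\ell\Bigl(\frac{a+b}{2}\Bigr)\ \ge\ 0 .
\]
Since the midpoint of two weightings has risk at least $\cR^\star$,
\begin{equation}\label{eq:mid}
\int J(Av,Aw)\,d\mu=\cR(v)+\cR(w)-2\cR\Bigl(\frac{v+w}{2}\Bigr)\le\cE(v)+\cE(w).
\end{equation}
Also $|\eta_v-\eta_w|=|\phi(Av)-\phi(Aw)|$. The task is thus to bound $|\phi(a)-\phi(b)|$ in terms of $J(a,b)$.

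\subsection{Warm-up: Exponential loss}

For $\ell=\exp$ the gap is a square, $J(a,b)=(e^{a/2}-e^{b/2})^2$. Moreover $\phi(a)=g(e^{a/2})$ with $g(s):=s^4/(1+s^4)$, and $0\le g'(s)\le\min\{4s^3,1/s\}\le\sqrt2$ for $s>0$. Hence $|\phi(a)-\phi(b)|^2\le2J(a,b)$, and Cauchy--Schwarz with \eqref{eq:mid} gives
\[
\int|\eta_v-\eta_w|\,d\mu\le\sqrt{2\bigl(\cE(v)+\cE(w)\bigr)} .
\]
The models along a minimizing sequence are therefore Cauchy, and their limit satisfies Theorem~\ref{thm:pop} with $f_1(\eps)=\sqrt{2|\eps|}$.

\subsection{General losses}

No formula for $J$ is needed in general. It suffices that $J$ grows when its arguments move apart, and that the range of $\phi$ is bounded.

\begin{lemma}\label{lem:scalar}
Let $\ell\in\bbL^{1+}$. For each integer $k\ge3$ there is $m_k>0$ such that
\[
|\phi(a)-\phi(b)|\le\frac2k+\frac{J(a,b)}{m_k}\qquad\text{for all }a,b\in\R .
\]
\end{lemma}

\begin{proof}
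Set $t_j:=\phi^{-1}(j/k)$ for $0<j<k$, and $m_k:=\min_{1\le j\le k-2}J(t_j,t_{j+1})$, which is positive by strict convexity. We may assume that $a<b$ and $\phi(b)-\phi(a)>2/k$. Then $[\phi(a),\phi(b)]\subset(0,1)$ contains two consecutive multiples of $1/k$, so $a\le t_j<t_{j+1}\le b$ for some $j$. Whenever $s\le t$,
\[
\partial_sJ(s,t)=\ell'(s)-\ell'\Bigl(\frac{s+t}2\Bigr)\le0\le\ell'(t)-\ell'\Bigl(\frac{s+t}2\Bigr)=\partial_tJ(s,t).
\]
Thus $J(a,b)\ge J(t_j,t_{j+1})\ge m_k$, and the claimed upper bound exceeds $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Integrating Lemma~\ref{lem:scalar} and applying \eqref{eq:mid} gives, for all $v$, $w$, and $k\ge3$,
\begin{equation}\label{eq:cauchy}
\int|\eta_v-\eta_w|\,d\mu\le\frac2k+\frac{\cE(v)+\cE(w)}{m_k}.
\end{equation}
The left side equals the $L_1(\mu_\cX)$ distance between $\eta_v(\cdot,1)$ and $\eta_w(\cdot,1)$, because its integrand does not depend on $y$. Fix a minimizing sequence $(v_i)$. As $k$ is arbitrary, $\eta_{v_i}(\cdot,1)$ is Cauchy in $L_1(\mu_\cX)$. Let $\bar\eta(\cdot,1)$ be a $[0,1]$-valued version of its limit, and put $\bar\eta(\cdot,-1):=1-\bar\eta(\cdot,1)$. Taking $v=v_i$ and $i\to\infty$ in \eqref{eq:cauchy} proves the bound with
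\[
f_1(\eps):=\inf_{k\ge3}\Bigl(\frac2k+\frac{|\eps|}{m_k}\Bigr).
\]
This function depends only on $\ell$, and $\limsup_{\eps\downarrow0}f_1(\eps)\le2/k$ for every $k$. Finally, $\bar\eta$ is unique because limits in $L_1(\mu)$ are unique.
\end{proof}

\section{Generalization via a subspace of difficult points}\label{sec:gen}

Assume from now on the setting of Theorem~\ref{thm:emp}, with $|\cH|=d$. Put $\xi(x,y):=(-yh(x))_{h\in\cH}\in[-1,1]^d$, so that $Aw=w\cdot\xi$. Constants may depend on $\cH$, $\ell$, and $\mu$, but not on $n$, $\delta$, $w$, or the sample.

\paragraph{Preliminaries.}
By Theorem~\ref{thm:pop}, the scores $v_i\cdot\xi$ of a suitable minimizing sequence converge almost everywhere, possibly to an infinite value. The vectors on which a sequence of linear functions has a finite limit form a subspace, and the limit is linear there. In the example from the introduction, this subspace is the second coordinate axis. The general statement is as follows; the three lemmas of this section are proved in Appendix~\ref{app:proofs}.

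\begin{lemma}\label{lem:structure}
There are a subspace $V\subseteq\R^d$, a vector $\bar w\in\R^d$, a constant $\lambda>0$, and a minimizing sequence $(v_i)$ such that, with $\cD:=\{z:\xi(z)\in V\}$:
\begin{enumerate}
\item $\mu$-a.e.\ on $\cD$, $Av_i\to A\bar w$ and $\bar\eta=\eta_{\bar w}$; $\mu$-a.e.\ on $\cD^c$, $Av_i\to-\infty$ and $\bar\eta=1$.
\item $\int_\cD\ell'(A\bar w)\,\xi\,d\mu=0$.
\item $\int_\cD(Au)^2\,d\mu\ge\lambda\|u\|_1^2$ for all $u\in V$.
\end{enumerate}
\end{lemma}

Following \citet{TDS}, call $\cD$ the \emph{difficult set} and $\cD^c$ the \emph{easy set}. Either may have measure zero. On $\cD$, the sample only needs to estimate one fixed vector and one fixed matrix. On $\cD^c$, it only needs to estimate the masses of half-spaces.

\begin{lemma}\label{lem:sample}
There is a constant $K$ such that, with $\gamma:=K\sqrt{\ln(2/\delta)/n}$, the following hold together with probability at least $1-\delta$:
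\begin{enumerate}
\item $\inf_v\hat\cR_n(v)\le\cR(\bar w;\hat\mu_\cD)$.
\item $\bigl|\int_\cD\ell'(A\bar w)\,Au\,d\hat\mu\bigr|\le\gamma\|u\|_1$ for all $u\in V$.
\item $\int_\cD(Au)^2\,d\hat\mu\ge(\lambda-\gamma)\|u\|_1^2$ for all $u\in V$.
\item $\int_{\cD^c}\phi(Aw)\,d\mu\le\int_{\cD^c}\phi(Aw)\,d\hat\mu+\gamma$ for all $w\in\R^d$.
\end{enumerate}
\end{lemma}

Parts (ii) and (iii) say that the empirical risk on $\cD$ has small slope and positive curvature at $\bar w$ along $V$. A Taylor expansion, extended outward by convexity, then lets $\hat\cE_n(w)$ control both sets at once.

\begin{lemma}\label{lem:growth}
There is a constant $c>0$ with the following property. Suppose that $\gamma\le c$ and that the event of Lemma~\ref{lem:sample} holds. Then for every $w\in\R^d$, with $u$ the orthogonal projection of $w-\bar w$ onto $V$,
\[
c\min\{1,\|u\|_1^2\}+\cR(w;\hat\mu_{\cD^c})\le\hat\cE_n(w)+\frac{\gamma^2}{4c}.
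\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:emp}}

If $\gamma>c$, then $\int|\bar\eta-\eta_w|\,d\mu\le1\le\gamma/c$, which is a bound of the required form. Otherwise, work on the event of Lemma~\ref{lem:sample}. Given $w$, take $u$ as in Lemma~\ref{lem:growth} and set $\Delta:=\hat\cE_n(w)+\gamma^2/(4c)$.

Since $\phi$ is continuously differentiable, it has a Lipschitz constant $L\ge1$ on $\{r:|r|\le\|\bar w\|_1+1\}$. On $\cD$ we have $Aw=A\bar w+Au$. Using the Lipschitz bound when $\|u\|_1\le1$, and $|\bar\eta-\eta_w|\le1$ otherwise,
\[
\int_\cD|\bar\eta-\eta_w|\,d\mu=\int_\cD|\phi(A\bar w+Au)-\phi(A\bar w)|\,d\mu\le L\min\{1,\|u\|_1\}\le L\sqrt{\Delta/c}.
\]
On $\cD^c$ we have $|\bar\eta-\eta_w|=\phi(Aw)$ almost everywhere. By Lemma~\ref{lem:sample}(iv), Cauchy--Schwarz, and \eqref{eq:tail},
\[
\int_{\cD^c}|\bar\eta-\eta_w|\,d\mu\le\gamma+\int_{\cD^c}\phi(Aw)\,d\hat\mu\le\gamma+\sqrt{\kappa\,\cR(w;\hat\mu_{\cD^c})}\le\gamma+\sqrt{\kappa\Delta}.
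\]
Adding these and using $\sqrt\Delta\le\hat\cE_n(w)^{1/2}+\gamma/(2\sqrt c)$ proves the bound.

For the last claim, take $\delta=(n+1)^{-2}$. By the Borel--Cantelli lemma, almost surely the bound holds for all large $n$ and all $w$, and its second term tends to zero. \qed

\begin{thebibliography}{13}

\bibitem[Bartlett et~al.(2006)]{BJM}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe.
Convexity, classification, and risk bounds.
\emph{Journal of the American Statistical Association}, 101(473):138--156, 2006.

\bibitem[Boucheron et~al.(2005)]{BBL}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: a survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Csisz\'ar(1975)]{Csiszar}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3(1):146--158, 1975.

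\bibitem[Csisz\'ar and Mat\'u\v{s}(2012)]{CM}
I.~Csisz\'ar and F.~Mat\'u\v{s}.
Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities.
arXiv:1202.0666, 2012.

\bibitem[Dud\'ik et~al.(2022)]{DST}
M.~Dud\'ik, R.~E. Schapire, and M.~Telgarsky.
Convex analysis at infinity: an introduction to astral space.
arXiv:2205.03260, 2022.

\bibitem[Eck and Geyer(2018)]{EG}
D.~J. Eck and C.~J. Geyer.
Computationally efficient likelihood inference in exponential families when the maximum likelihood estimator does not exist.
arXiv:1803.11240, 2018.

\bibitem[Hjort and Pollard(1993)]{HP}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
Technical report, 1993.

\bibitem[Ji and Telgarsky(2018)]{JT}
Z.~Ji and M.~Telgarsky.
Risk and parameter convergence of logistic regression.
arXiv:1803.07300, 2018.

\bibitem[Mey and Loog(2019)]{ML}
A.~Mey and M.~Loog.
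Consistency and finite sample behavior of binary class probability estimation.
arXiv:1908.11823, 2019.

\bibitem[Mukherjee et~al.(2011)]{MRS}
I.~Mukherjee, C.~Rudin, and R.~E. Schapire.
The rate of convergence of AdaBoost.
In \emph{COLT}, 2011.

\bibitem[Telgarsky(2012)]{Tel}
M.~Telgarsky.
Statistical consistency of finite-dimensional unregularized linear classification.
arXiv:1206.3072, 2012.

\bibitem[Telgarsky et~al.(2015)]{TDS}
M.~Telgarsky, M.~Dud\'ik, and R.~Schapire.
Convex risk minimization and conditional probability estimation.
In \emph{COLT}, 2015. arXiv:1506.04513.

\bibitem[Zhang(2004)]{Zhang}
T.~Zhang.
Statistical behavior and consistency of classification methods based on convex risk minimization.
\emph{Annals of Statistics}, 32:56--85, 2004.

\end{thebibliography}

\appendix

\section{Properties of the link}\label{app:link}

These elementary facts also appear, for smoother losses, in \citet{TDS}.

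\begin{lemma}\label{lem:link}
Let $\ell\in\bbL^{1+}$. Then $\ell(r)\to\infty$ as $r\to\infty$, and $\phi$ is an increasing homeomorphism from $\R$ onto $(0,1)$. If $\ell'(r)\le c_\ell\,\ell(r)$ for all $r\le0$, then \eqref{eq:tail} holds.
\end{lemma}

\begin{proof}
The derivative $\ell'$ is continuous, nonnegative, and strictly increasing, hence positive. So $\ell(r)\to\infty$ as $r\to\infty$, and $\phi(r)=1/(1+\ell'(-r)/\ell'(r))$ is continuous and strictly increasing. For $r\le0$ we have $\phi(r)\le\ell'(r)/\ell'(0)$, and $\ell'(r)\le\ell(r+1)-\ell(r)\to0$ as $r\to-\infty$. Thus $\phi(-\infty)=0$, and $\phi(\infty)=1$ because $\phi(r)+\phi(-r)=1$.

Under the last assumption, $\phi(r)\le c_\ell\,\ell(r)/\ell'(0)$ for $r\le0$, while $\phi(r)\le1\le\ell(r)/\ell(0)$ for $r\ge0$. Since $\phi^2\le\phi$, this gives \eqref{eq:tail}.
\end{proof}

\section{Deviation inequalities}\label{app:dev}

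We use two standard bounds for an i.i.d.\ sample of size $n$ \citep[Section~3]{BBL}. Each holds with probability at least $1-\delta$.

\paragraph{Hoeffding's inequality.} For a fixed measurable $g$ with $|g|\le B$,
\[
\Bigl|\int g\,d\hat\mu-\int g\,d\mu\Bigr|\le B\sqrt{2\ln(2/\delta)/n}.
\]

\paragraph{VC inequality.} For a countable class $\mathcal S$ of measurable sets with VC dimension at most $p$, where $p\ge1$, and a universal constant $K_0$,
\[
\sup_{S\in\mathcal S}|\hat\mu(S)-\mu(S)|\le K_0\sqrt{(p+\ln(1/\delta))/n}.
\]
Affine half-spaces in $\R^d$ have VC dimension $d+1$.

\section{Proofs from Section~\ref{sec:gen}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
By Theorem~\ref{thm:pop}, after passing to a subsequence, some minimizing sequence has $\eta_{v_i}\to\bar\eta$ almost everywhere. Applying $-\phi^{-1}$ and then Fatou's lemma,
\begin{equation}\label{eq:limit}
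Av_i\to\bar f:=-\phi^{-1}(\bar\eta)\ \text{ a.e.},\qquad\int\ell(\bar f)\,d\mu\le\cR^\star,\qquad\text{and hence }\bar f<\infty\ \text{ a.e.}
\end{equation}
Let $V_0:=\{s\in\R^d:v_i\cdot s\text{ has a finite limit}\}$. This is a subspace on which the limit is linear, so the limit equals $\bar w\cdot s$ for some $\bar w\in\R^d$. By \eqref{eq:limit}, almost everywhere $\bar f=A\bar w$ where $\xi\in V_0$, and $\bar f=-\infty$ where $\xi\notin V_0$. Choose a subspace $V\subseteq V_0$ of least dimension with $\mu(\xi\in V)=\mu(\xi\in V_0)$. Then (i) holds, since $\bar\eta=\phi(-\bar f)$.

For (ii), fix $w$. Almost everywhere, $J(Av_i,Aw)$ tends to $J(A\bar w,Aw)$ on $\cD$ and to $\ell(Aw)$ on $\cD^c$. Fatou's lemma in \eqref{eq:mid} gives
\[
\cR(w)+\cR(\bar w;\mu_\cD)-2\cR\Bigl(\frac{w+\bar w}2;\mu_\cD\Bigr)\le\cR(w)-\cR^\star .
\]
By \eqref{eq:limit}, $\cR^\star\ge\cR(\bar w;\mu_\cD)$, so $\cR((w+\bar w)/2;\mu_\cD)\ge\cR(\bar w;\mu_\cD)$. As $w$ is arbitrary, $\bar w$ minimizes $\cR(\cdot\,;\mu_\cD)$ over $\R^d$. Its gradient therefore vanishes at $\bar w$, which is (ii). Differentiation under the integral is valid because $\xi$ is bounded and $\ell'$ is continuous.

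For (iii), if a nonzero $u\in V$ had $\int_\cD(Au)^2d\mu=0$, then $V\cap u^\perp$ would contradict the minimality of $V$. So this quadratic form is positive definite on $V$, and compactness of the unit sphere gives $\lambda$. (If $V=\{0\}$, take $\lambda=1$.)
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
With probability one, the limits in Lemma~\ref{lem:structure}(i) hold at every sample point. Then $\hat\cR_n(v_i)\to\cR(\bar w;\hat\mu_\cD)$ as $i\to\infty$, which gives (i).

Apply Hoeffding's inequality to the $d$ coordinates of $\mathbf 1_\cD\,\ell'(A\bar w)\xi$ and the $d^2$ entries of $\mathbf 1_\cD\,\xi\xi^\top$, all bounded by $\max\{1,\ell'(\|\bar w\|_1)\}$. Apply the VC inequality to the sets
\[
S_{w,t}:=\{z\in\cD^c:w\cdot\xi(z)>t\}
\]
with $w$ and $t$ rational, a class of VC dimension at most $d+1$. Give each application failure probability $\delta/(d^2+d+1)$. For a large enough constant $K$, all these deviations are at most $\gamma$ with probability at least $1-\delta$. Parts (ii) and (iii) now follow from the same parts of Lemma~\ref{lem:structure} by expanding $Au=u\cdot\xi$.

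For (iv), first let $w$ be rational. The bound $\mu(S_{w,t})\le\hat\mu(S_{w,t})+\gamma$ extends to all real $t$ by taking rationals decreasing to $t$. Integrate it using
\[
\int_{\cD^c}\phi(Aw)\,d\nu=\int_0^1\nu\bigl(S_{w,\phi^{-1}(s)}\bigr)\,ds,\qquad\nu\in\{\mu,\hat\mu\}.
\]
This proves (iv) for rational $w$, and both sides of (iv) are continuous in $w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Set $\tau:=\min\{\ell''(r):|r|\le\|\bar w\|_1+1\}>0$ and $c:=\min\{\lambda/2,\tau\lambda/8\}$. Consider the convex function
\[
G(u):=\cR(\bar w+u;\hat\mu_\cD)-\cR(\bar w;\hat\mu_\cD),\qquad u\in V .
\]
For $\|u\|_1\le1$, Taylor's theorem and Lemma~\ref{lem:sample}(ii,iii) give
\[
G(u)\ge\frac\tau2(\lambda-\gamma)\|u\|_1^2-\gamma\|u\|_1\ge2c\|u\|_1^2-\gamma\|u\|_1\ge c\|u\|_1^2-\frac{\gamma^2}{4c}.
\]
In particular $G(u)\ge2c-\gamma\ge c$ when $\|u\|_1=1$. For $\|u\|_1>1$, convexity and $G(0)=0$ then give $G(u)\ge\|u\|_1G(u/\|u\|_1)\ge c$. Hence $G(u)\ge c\min\{1,\|u\|_1^2\}-\gamma^2/(4c)$ on all of $V$.

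Now let $u$ be the projection of $w-\bar w$ onto $V$. Every point of $\cD$ has $\xi\in V$, so $Aw=A(\bar w+u)$ there. By Lemma~\ref{lem:sample}(i),
\[
\hat\cE_n(w)\ge\hat\cR_n(w)-\cR(\bar w;\hat\mu_\cD)=G(u)+\cR(w;\hat\mu_{\cD^c}),
\]
and the lower bound on $G$ finishes the proof.
\end{proof}

\section{Recovering the dual optimum}\label{app:dual}

\citet{TDS} define $\bar\eta$ from the solution of a dual problem. The order can be reversed, by a variant of \eqref{eq:mid} in the spirit of \citet{CM}. Let $\ell^*(s):=\sup_r[rs-\ell(r)]$ and $\ell'(-\infty):=0$.

\begin{proposition}
In the setting of Theorem~\ref{thm:pop}, let $\bar f:=-\phi^{-1}(\bar\eta)$ and $\bar q:=\ell'(\bar f)$. Among all $q\in L_1(\mu)$ with $\int q\,Aw\,d\mu=0$ for every $w$, the function $\bar q$ is the unique maximizer of $-\int\ell^*(q)\,d\mu$, and the maximum is $\cR^\star$.
\end{proposition}

\begin{proof}
Take $(v_i)$ as in \eqref{eq:limit}, whose derivation holds for any $\cH$ and any $\ell\in\bbL^{1+}$. For $t\in(0,1)$, the function $J_t(a,b):=[t\ell(a)+(1-t)\ell(b)-\ell(ta+(1-t)b)]/t$ is nonnegative, and
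\[
\int J_t(Aw,Av_i)\,d\mu\le\cE(w)+\cE(v_i)/t .
\]
Apply Fatou's lemma as $i\to\infty$, and again as $t\downarrow0$. Since $\ell^*(\ell'(b))=b\ell'(b)-\ell(b)$ for finite $b$, and $\ell^*(0)=0$, the result is
\[
\int\bigl[\ell(Aw)+\ell^*(\bar q)-\bar q\,Aw\bigr]d\mu\le\cR(w)-\cR^\star .
\]
The choice $w=0$ shows that $\ell^*(\bar q)$ is integrable, and so is $\bar q$, as $0\le\bar q\le\ell^*(\bar q)+\ell(1)$. Therefore $\int\bar q\,Aw\,d\mu\ge\cR^\star+\int\ell^*(\bar q)\,d\mu$ for all $w$. A linear function that is bounded below vanishes, so $\bar q$ is feasible and $-\int\ell^*(\bar q)\,d\mu\ge\cR^\star$.

Conversely, for feasible $q$, integrating $-\ell^*(q)\le\ell(Aw)-q\,Aw$ and minimizing over $w$ gives $-\int\ell^*(q)\,d\mu\le\cR^\star$. The maximizer is unique because differentiability of $\ell$ makes $\ell^*$ strictly convex on its domain.
\end{proof}

\end{document}
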